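# The Computational Price of Learning Shortest Paths from a Biased Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing planner can correct a biased simulator with a few real measurements and then solve a shortest-path problem. Matsypura, Pan and Wang (2026) do so by Laplacian-regularized least squares, assuming that the bias is smooth on an edge-similarity graph. We determine how much any efficient method can improve on this pipeline. We measure a method by the ratio of its worst-case expected regret to the minimax regret for the same network, similarity graph and sample sizes. Let $k$ be the logarithm of the number of routes. With a suitable regularization strength, the Laplacian pipeline has ratio at most $23k^{1/4}$ on every acyclic network, and no fixed strength lowers this order. Our main result is that, under the planted clique conjecture, no polynomial-time method has ratio $O(k^{1/4}/\log^4 k)$. This holds even on networks of maximum degree three, with any of the three similarity matrices that they tested. The tuned pipeline can thus be polynomially far from the statistical optimum, yet its ratio is the best attainable in polynomial time, up to logarithmic factors.

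## 1 Introduction

Digital twins produce travel-time estimates for every link of a network at almost no cost, but their errors are systematic. Field measurements are unbiased, but they are few and noisy. Matsypura, Pan and Wang (2026), henceforth MPW, combine the two sources in their Estimated Shortest Path (ESP) algorithm. It smooths the observed simulator errors over a similarity graph, adds them to the simulated costs, and calls a shortest-path solver. MPW bound the suboptimality of the resulting route from above and give no lower bound.

This paper asks whether a better algorithm could get much more out of the same data. There is reason to think so. Apart from one tuning parameter, the calibration in ESP ignores the routes among which the planner must choose. A competitor could be nonlinear, could inspect the routes, or could be trained on the decision loss.

We compare each method with the best possible rule *for the network at hand*, and call the quotient of their worst-case regrets the regret ratio. For networks with $2^k$ routes and Gaussian noise, we prove the following.

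| Class of rules | Best guaranteed regret ratio | Result |
|---|---|---|
| All rules | $1$ | By definition |
| ESP with the best fixed regularization strength | $\Theta(k^{1/4})$ | Theorems 1 and 2 |
| All polynomial-time rules | $k^{1/4}$, up to a factor $\log^4 k$ | Theorems 1 and 3 |

Only the lower bound in the last row is conditional. It assumes the ordinary planted clique conjecture.

The lower bound comes from networks in which a single weighted average of the sensor readings matters far more than the rest of the data. A planner who knows the weights can estimate that average, ignore everything else, and route well. The weights are determined by the network, but finding them means finding a hidden clique. We show that the measurements do not help with this search, because they can be generated from the same graph that defines the network.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 determines the regret ratio of ESP. Section 5 gives the lower bound for all polynomial-time rules. The proofs are in Appendix A.

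## 2 Related Work

### 2.1 Graph-Based Calibration

The model and the ESP algorithm are due to MPW. Their guarantee adds edgewise confidence radii along two routes and is not compared with what other rules can achieve. Green, Balakrishnan and Tibshirani (2021) study the minimax optimality of Laplacian smoothing for squared error on neighborhood graphs. Least squares over a convex set can miss the minimax Euclidean error by the fourth root of the dimension (Zhang, 2013; Chatterjee, 2014), and the example in our Theorem 2 is a routing version of that effect. In those Euclidean examples, a simple alternative estimator removes the loss. Theorem 3 shows that for routing no efficient alternative removes it on all networks.

### 2.2 Minimax Estimation and Decisions

For one linear functional, or a choice between two actions, two-point subproblems determine the minimax risk over symmetric convex classes up to a constant (Donoho, 1994; Yata, 2021). Our Lemma 2 is this classical argument. For many actions and an unconstrained parameter, Maiti, Xu and Jamieson (2026) use a Gaussian prior to show that a Gaussian width determines the minimax regret. That prior generally violates a smoothness constraint. Lemma 3 uses a bounded prior instead, together with the information bound on selection bias of Russo and Zou (2016).

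Juditsky and Nemirovski (2018, 2020) construct efficiently computable, nearly minimax estimates when both the signal set and the dual ball of the loss are spectratopes, a class that contains ellipsoids. Our constraint is quadratic, and our loss is evaluated by a shortest-path computation. Theorem 3 and Remark 2 show that these two properties are not enough for such a result.

### 2.3 Computational Lower Bounds

Reductions from planted clique to statistical problems go back to Berthet and Rigollet (2013). We use the rejection method of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018) to turn edge indicators into Gaussian observations. Wang, Berthet and Plan (2016) hide a large restricted singular value in a random matrix. Our networks also hide one large direction, built from entrywise products of adjacency rows. Such products were studied by Rudelson (2012), and products are a familiar way to amplify clique hardness (see Manurangsi, Rubinstein and Schramm, 2021).

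The closest lower bound that we know is in Neykov (2025, Appendix G). Under the low-degree conjecture, it gives a tractable convex body over which minimax estimation in Euclidean loss is hard. In our problem the constraint is an ellipsoid, the difficulty comes from the decision loss, and an algorithm matches the size of the gap.

## 3 Problem Setup

Let $G=(V,E)$ be a directed acyclic multigraph with a source and a sink. Let $\mathcal P$ be its set of source–sink paths, which we call routes. We assume $|\mathcal P|\ge2$ and put
$$k=\log_2|\mathcal P|.$$
Write $x_P\in\{0,1\}^E$ for the indicator of route $P$, and $v(P)=\langle x_P,v\rangle$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_A^2=v^\top Av$.

### 3.1 Real and Synthetic Data

As in MPW's analysis of routes, the simulator means $\mu'\in\mathbb R^E$ are known. The true means are $\mu=\mu'+b$, where the bias $b$ is unknown. A symmetric nonnegative similarity matrix $W$, indexed by $E$, has Laplacian $L$. Each edge has a precision $w_e\ge0$, equal to its number of real samples divided by their variance. Put $M=\operatorname{diag}(w)$.

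**Assumption 1 (Noise).** For each edge with $w_e>0$, the planner observes $y_e\sim\mathcal N(b_e,1/w_e)$, independently across edges. Every connected component of $W$ contains such an edge.

**Assumption 2 (Bias smoothness).** $\|b\|_L\le B$ for a known $B>0$.

For $\lambda>0$, the rule $\mathrm{ESP}_\lambda$ computes
$$\hat b=(M+\lambda L)^{-1}My$$
and returns a shortest route under $\mu'+\hat b$. The inverse exists by Assumption 1.

### 3.2 The Regret Ratio

We call $\mathcal D=(G,W,w,B)$ a *design*. A *rule* $\mathcal A$ maps $(\mathcal D,\mu',y)$ to a route $\widehat P$, possibly at random. Define
$$R(\mathcal A,\mathcal D)=\sup_{\mu',\ \|b\|_L\le B}\mathbb E\Big[\mu(\widehat P)-\min_{P\in\mathcal P}\mu(P)\Big],\qquad R^\star(\mathcal D)=\inf_{\mathcal A}R(\mathcal A,\mathcal D).$$
The *regret ratio* of $\mathcal A$ on $\mathcal D$ is $R(\mathcal A,\mathcal D)/R^\star(\mathcal D)$.

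We allow real costs, but the results are unchanged if costs must be positive. All our lower bounds use bounded biases. In an acyclic graph, adding differences of a node potential to $\mu'$ then makes all costs positive and shifts every route equally.

A *polynomial-time rule* receives $\mathcal D$ and $\mu'$ in rational form, reads $y$ to polynomially many binary places, and runs in time polynomial in its input size.

## 4 The Regret Ratio of Laplacian Regularization

### 4.1 Analysis

Write $\lambda=s/B^2$ with $s\ge1$, and let $A_s=M+(s/B^2)L$. Two quantities govern the regret:
$$D=\max_{P,Q\in\mathcal P}\|x_P-x_Q\|_{A_1^{-1}},\qquad \Gamma_s=\mathbb E\max_{P\in\mathcal P}\langle x_P,A_s^{-1}M^{1/2}g\rangle,$$
where $g$ is a standard Gaussian vector in $\mathbb R^E$. The first measures the hardest comparison between two routes. The second measures how much smoothed noise the best of all routes can collect.

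**Lemma 1 (Bias and noise).** $R(\mathrm{ESP}_\lambda,\mathcal D)\le\sqrt s\,D+\Gamma_s$.

The next two lemmas bound both terms by the minimax regret of the same design.

**Lemma 2 (Two-route lower bound).** $R^\star(\mathcal D)\ge D/7$.

**Lemma 3 (Many-route lower bound).** $R^\star(\mathcal D)\ge\sqrt{s/(2k)}\,\big[\Gamma_s-(\sqrt s+1)D\big]$.

**Theorem 1 (Upper bound on every design).** Under Assumptions 1 and 2, for every design and every $s\ge1$,
$$R(\mathrm{ESP}_{s/B^2},\mathcal D)\le\Big(21\sqrt s+\sqrt{2k/s}\Big)R^\star(\mathcal D).$$
In particular, $\lambda=\sqrt k/B^2$ gives regret ratio at most $23k^{1/4}$.

**Theorem 2 (No fixed strength does better).** For every integer $k\ge2$ there is a design with $2^k$ routes on which $\mathrm{ESP}_\lambda$ has regret ratio at least $(k-1)^{1/4}/28$ for every $\lambda>0$.

### 4.2 Discussion

- **Computation.** Dynamic programming counts the routes, so the tuned rule runs in polynomial time. Rounding $s$ and $y$ affects only the constant.

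- **Coverage.** Theorem 1 allows arbitrary precisions and unobserved edges. It places no geometric condition on $W$.

- **Choice of $\lambda$.** MPW's balancing formula, which they describe as conservative, gives $\lambda B^2\ge4d_{\rm eff}(\lambda)$. Their effective dimension $d_{\rm eff}$ is at least the number of components of $W$. Appendix A.2 shows that this choice can have ratio $\sqrt{k-1}/16$. Using $\sqrt k/B^2$ instead lowers the exponent to $1/4$.

## 5 A Lower Bound for All Polynomial-Time Rules

### 5.1 Setup

In the planted clique problem, we draw a graph on $4N$ vertices with each edge present independently with probability $1/2$. We then choose a uniformly random set $\mathcal K$ of $4K$ vertices and add all edges within it. Polynomial-time algorithms find the clique when $K$ is of order $\sqrt N$ (Alon, Krivelevich and Sudakov, 1998). The standard conjecture is that they cannot find smaller ones. We need only its search version.

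**Assumption 3 (Planted clique).** If $N^{0.4}\le K=o(\sqrt N)$, then no randomized polynomial-time algorithm finds a clique of size $4K$ with probability tending to one.

Our lower bound does not need an adversarial similarity matrix. Let $L_1$ be the Laplacian of the 1-hop similarity, which gives weight one to each pair of edges that share an endpoint. A polynomial-time construction $G\mapsto W$ is *local* if there are rational constants $\gamma_1,\gamma_2>0$ such that
$$\gamma_1\|b\|_{L_1}\le\|b\|_L\le\gamma_2\|b\|_{L_1}\quad\text{for all }b$$
whenever $G$ has maximum total degree three. The 1-hop, 2-hop and heat-kernel constructions of MPW are all local (Appendix A.3.3).

**Theorem 3 (Computational lower bound).** Fix a local construction of $W$ and a nondecreasing function $\rho\ge1$. Suppose that a polynomial-time rule has regret ratio at most $\rho(k)$ on every design with this $W$, maximum degree three, and $w\in\{0,1\}^E$. If $N^{0.4}\le K=o(\sqrt N)$ and
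$$\rho(N)=o\left(\frac{K^{3/2}}{\sqrt N\,\ln^3N}\right),\tag{1}$$
then a polynomial-time algorithm finds a clique of size $4K$ in the planted graph with probability $1-o(1)$.

Consequently, under Assumption 3, no polynomial-time rule has regret ratio $O\big(k^{1/4}/\ln^4(2k)\big)$ on these designs.

The last statement follows by taking $K=\lceil\sqrt{N/\ln N}\rceil$. Taking $K=\lceil N^{(1-\epsilon)/2}\rceil$ for $0<\epsilon\le1/5$ shows that a ratio of $O(k^{1/4-\epsilon})$ would find cliques polynomially smaller than $\sqrt N$.

### 5.2 Construction

We first show that a network can encode the choice of one sign vector from each of several lists.

**Lemma 4 (Networks from lists).** Let $N$ be large. Suppose we are given $n\le N$ lists, each of $p\ge2$ vectors in $\{\pm1\}^N$, with $np\le N^2$. In polynomial time one can build a connected acyclic network of maximum degree three with the following properties.

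Its routes all have the same number of edges, and they correspond bijectively to the choices of one entry from each list. Write $z_P$ for the sum of the vectors chosen by $P$. The network has $2N$ distinguished edges $(i,+)$ and $(i,-)$, $1\le i\le N$, called sensors. With $\Lambda=N^{20}$:

(a) For any $b$, put $\theta_i=b_{(i,+)}-b_{(i,-)}$ and $\tau=N^3\|b\|_{L_1}$. Then $\|\theta\|\le\tau$, and for all routes $P,Q$,
$$\Big|b(P)-b(Q)-\tfrac\Lambda2\langle z_P-z_Q,\theta\rangle\Big|\le\Lambda\tau .$$

(b) For any $\theta\in\mathbb R^N$ there is a $b$ with $b_{(i,+)}=\theta_i$, $b_{(i,-)}=0$, $\|b\|_\infty\le\|\theta\|_\infty$ and $N^3\|b\|_{L_1}\le\sqrt2\,\|\theta\|$.

**The lists.** Split the vertices of the planted graph into four fixed parts $U,U',I,Z$ of size $N$, and identify $I$ with $\{1,\dots,N\}$. For $u\notin I$, let $a_u\in\{\pm1\}^N$ have $a_{u,i}=1$ exactly when $u$ is adjacent to $i$. Put
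$$S=\mathcal K\cap I,\qquad q=\lfloor K/\ln^2N\rfloor,\qquad n=q^2 .$$
Fix disjoint blocks $U_1,\dots,U_q\subseteq U$ and $U'_1,\dots,U'_q\subseteq U'$, each of size $\lfloor N/q\rfloor$. List $(j,j')$ consists of the entrywise products
$$a_u\circ a_v,\qquad (u,v)\in U_j\times U'_{j'} .$$

**The design.** Apply Lemma 4 to these $n$ lists, and build $W$ by the given local construction. Give the sensors precision one and all other edges precision zero. Set
$$B=2\gamma_2\lceil\sqrt K\,\rceil/N^3 .$$
This design satisfies $k\le2n\log_2N\le N$ for large $N$.

Let $n_P$ be the number of pairs $(u,v)$ chosen by $P$ that have both vertices in $\mathcal K$.

**Lemma 5 (One hidden direction).** With probability $1-o(1)$, the clique meets $Z$ and every block, $K/2\le|S|\le2K$, and every route satisfies
$$z_P=n_P\mathbf 1_S+r_P,\qquad\|r_P\|\le3q\sqrt N .$$

Lemma 5 explains the exponent. Take $K\approx\sqrt N$, and ignore logarithms and the common factor $\Lambda$. The vectors $z_P$ extend to length $N^{5/4}$ along $\mathbf 1_S$, but only to length $N$ in all orthogonal directions. The vector $\theta$ has norm up to $N^{1/4}$. A planner who estimates only $\langle\mathbf 1_S,\theta\rangle$ therefore loses at most $N^{5/4}$, while missing that direction can cost $N^{3/2}$. Pairs of vertices are what make the hidden direction long enough: they turn $K$ clique vertices into about $K^2$ list entries that agree on $S$ and are nearly orthogonal elsewhere.

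### 5.3 Algorithm

To use a routing rule, the reduction must supply measurements whose mean depends on the unknown set $S$. The adjacency row of any clique vertex in $Z$ is already a noisy copy of $\mathbf 1_S$, so we try every vertex of $Z$. Let $\beta=1/\ln N$, and let $f_0$ and $f_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(-\beta,1)$.

**Algorithm 1 (Finding a clique with a routing rule $\mathcal A$).**

1. Build the design $\mathcal D$ of Section 5.2, and set $\mu'_e=1$ for every edge.
2. For each $\zeta\in Z$:
   - **Generate data.** Independently for each $i$, draw $y_{(i,-)}$ from $f_0$. Draw $y_{(i,+)}$ from $f_1$ if $a_{\zeta,i}=1$, and otherwise from the density proportional to $(2f_0-f_1)_+$.
   - **Route.** Compute $\widehat P=\mathcal A(\mathcal D,\mu',y)$ and $\widehat S=\{i:z_{\widehat P,i}\ge n/2\}$.
   - **Decode.** If the vertices with at least $\frac34|\widehat S|$ neighbors in $\widehat S$ form a clique of size $4K$, return them.

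Appendix A.3 shows that Algorithm 1 succeeds under (1), which proves Theorem 3.

### 5.4 Discussion

Theorem 3 restricts only the running time of a rule. It covers ESP tuned by cross-validation or Stein's unbiased risk estimate, pessimistic route selection, and graph neural networks trained in polynomial time. It also covers polynomial-time decision-focused training in the sense of Elmachtoub and Grigas (2022).

**Remark 1 (Noise is essential).** With exact observations, a ratio of $2$ is attainable in polynomial time. Let $\hat b$ minimize $\|\cdot\|_L$ among vectors that match the observations, and put $d=b-\hat b$. Then $d$ vanishes on observed edges, and $\|d\|_L\le B$ by orthogonality. Routing under $\mu'+\hat b$ loses at most $\max_Pd(P)-\min_Pd(P)$. The biases $d$ and $-d$ are indistinguishable, so at $\mu'=0$ every rule loses at least half of this amount on one of them. Hardness of evaluating the worst-case bias therefore does not by itself make routing hard.

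**Remark 2 (Estimation).** The same lower bound holds for estimating $b$ under the loss $\max_{P,Q}|\langle x_P-x_Q,\hat b-b\rangle|$. Step 1 of the proof of Theorem 3 bounds the minimax risk for this loss, and any estimator yields a routing rule whose regret is at most its loss.

## 6 Conclusion

With $\lambda=\sqrt k/B^2$, Laplacian calibration followed by a shortest-path solver comes within a factor $O(k^{1/4})$ of the minimax regret on every design. Under the planted clique conjecture, no efficient rule improves the exponent.

Our hard networks are nonplanar, and their number of edges is a large power of $k$. We therefore leave open the best ratio on planar networks with local similarity, and the best exponent in terms of $|E|$. We also do not close the logarithmic gap or treat the active setting, in which the planner chooses what to measure.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

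Lemmas 1 and 3 give
$$R(\mathrm{ESP}_\lambda,\mathcal D)\le(2\sqrt s+1)D+\sqrt{2k/s}\,R^\star(\mathcal D).$$
Since $s\ge1$, Lemma 2 bounds the first term by $21\sqrt s\,R^\star(\mathcal D)$. ∎

For the three lemmas, put $T=A_s^{-1}M^{1/2}$. We have $A_s\succeq A_1$ and $T^\top A_sT=M^{1/2}A_s^{-1}M^{1/2}\preceq \mathrm{Id}$. Hence, for all $v$ and all routes $P,Q$,
$$\|Tv\|_M^2+\lambda\|Tv\|_L^2\le\|v\|^2,\qquad|\langle x_P-x_Q,Tv\rangle|\le D\|v\|.\tag{2}$$

#### A.1.1 Proof of Lemma 1

Write $My=Mb+M^{1/2}g$ with $g$ standard Gaussian. Then
$$\hat b-b=Tg-\lambda A_s^{-1}Lb .$$
Let $P^\star$ be a true shortest route. Since $\widehat P$ is shortest under $\mu'+\hat b$, its regret is at most $\langle x_{P^\star}-x_{\widehat P},\hat b-b\rangle$.

The relation $\lambda L\preceq A_s$ gives $\|\lambda Lb\|_{A_s^{-1}}^2\le\lambda\|b\|_L^2\le s$. By Cauchy–Schwarz, the bias term contributes at most $\sqrt s\,D$. For the noise term, $\mathbb E\langle x_{P^\star},Tg\rangle=0$ and $\mathbb E\max_P\langle x_P,-Tg\rangle=\Gamma_s$. ∎

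#### A.1.2 Proof of Lemma 2

Let $z=x_P-x_Q$ attain $D$, and set $b_0=A_1^{-1}z/D$. Then $\|b_0\|_{A_1}=1$, so $\|b_0\|_L\le B$ and $\|b_0\|_M\le1$. Also $\langle z,b_0\rangle=D$.

Take $\mu'=0$. For any route, the regrets under $b_0$ and $-b_0$ sum to $\max_{P'}b_0(P')-\min_{P'}b_0(P')\ge D$. The minimum of the two data densities has integral $2\Phi(-\|b_0\|_M)\ge2\Phi(-1)$, where $\Phi$ is the standard normal distribution function. The two expected regrets of any rule thus sum to at least $2\Phi(-1)D$. Finally, $\Phi(-1)>1/7$. ∎

#### A.1.3 Proof of Lemma 3

We use the following consequence of the Donsker–Varadhan inequality with linear test functions. If a law $\nu$ has mean $m$, then
$$\|m\|^2\le2\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,\mathrm{Id})\big).\tag{3}$$

**Step 1: A feasible prior.** Let $X$ be a route maximizing $\langle x_P,Tg\rangle$, with ties broken in a fixed order. For each $P$ with $\Pr(X=P)>0$, let $v_P=\mathbb E[g\mid X=P]$. By (3), $\Pr(X=P)\le e^{-\|v_P\|^2/2}$. Hence $\Pr(\|v_X\|>t)\le e^{k-t^2/2}$.

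Put $r=\sqrt{2k}$, and let $\bar v_P$ be the projection of $v_P$ onto the ball of radius $r$. Then
$$\mathbb E\|v_X-\bar v_X\|\le\int_r^\infty e^{k-t^2/2}\,dt\le1/r\le1 .\tag{4}$$
Take $\mu'=0$ and $b=-\alpha T\bar v_X$, where $\alpha=\sqrt s/r$. By (2), $\|b\|_M^2+\lambda\|b\|_L^2\le s$. Thus $\|b\|_L\le B$ and $\|b\|_M^2\le s$ always hold.

**Step 2: The data reveal little about $g$.** Generate $y$ from $b$ with fresh noise, and let $\widehat P$ be the output of any rule. Then $g\to X\to b\to y\to\widehat P$ is a Markov chain. Comparing with the law of $y$ at zero bias bounds the mutual information:
$$\mathrm I(g;\widehat P)\le \mathrm I(b;y)\le\tfrac12\mathbb E\|b\|_M^2\le s/2 .$$
Applying (3) to the law of $g$ given $\widehat P$ yields $\mathbb E\|\mathbb E[g\mid\widehat P]\|^2\le s$. For any fixed route $Q$, (2) now gives
$$\mathbb E\langle x_{\widehat P},Tg\rangle=\mathbb E\big\langle x_{\widehat P}-x_Q,\,T\,\mathbb E[g\mid\widehat P]\big\rangle\le\sqrt s\,D .\tag{5}$$

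**Step 3: Comparison with route $X$.** The Markov property gives $\mathbb E[g\mid X,\widehat P]=v_X$. By (2), (4) and (5), the average regret is at least
$$\alpha\,\mathbb E\langle x_X-x_{\widehat P},T\bar v_X\rangle\ \ge\ \alpha\big[\mathbb E\langle x_X-x_{\widehat P},Tg\rangle-D\big]\ \ge\ \alpha\big[\Gamma_s-\sqrt s\,D-D\big].$$
The worst-case regret is at least this average. ∎

### A.2 Proof of Theorem 2

Let $N=k-1$ and fix $B>0$. Put stages $i=0,\dots,N$ in series, each made of two parallel edges $(i,\pm)$. Let $h_0=B\sqrt N$, and $h_i=1$ for $i\ge1$. The two edges of stage $i$ have precision $2/h_i^2$ and mutual similarity $1/h_i^2$. All other similarities are zero.

With $\theta_i=b_{(i,+)}-b_{(i,-)}$, Assumption 2 reads $\sum_i\theta_i^2/h_i^2\le B^2$. The observed difference at stage $i$ is $\theta_i+h_ig_i$, with independent standard Gaussians $g_i$. ESP estimates $\theta_i$ by $(\theta_i+h_ig_i)/(1+\lambda)$. Regret adds over stages.

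Consider the rule that uses the observed difference at stage $0$ and trusts the simulator elsewhere. Its expected regret is at most $h_0+\sum_{i\ge1}|\theta_i|$. Therefore $R^\star\le2B\sqrt N$.

Write $\Delta_i=\mu'_{(i,+)}-\mu'_{(i,-)}$.

- **If $\lambda\ge1$,** take $\theta_0=h_0B$, $\Delta_0=-\frac34h_0B$, and all other $\theta_i=0$. ESP errs at stage $0$ whenever $g_0\le0$, at cost $h_0B/4$. Its ratio is at least $B/16$.
- **If $\lambda\le1$,** take $b=0$ and $\Delta_i=1/2$. ESP errs at stage $i\ge1$ whenever $g_i<-1$, so its regret is at least $N/14$. Its ratio is at least $\sqrt N/(28B)$.

Choosing $B=N^{1/4}$ proves the theorem. ∎

For the claim in Section 4.2, choose $B=\sqrt N$ instead. Here $W$ has $N+1$ components, so MPW's formula gives $\lambda\ge1$. The ratio is then at least $\sqrt N/16$.

### A.3 Proof of Theorem 3

Throughout, $N$ is large, and $C$ denotes constants that depend only on $\gamma_1,\gamma_2$. Condition on $\mathcal K$ and on the edges between $U\cup U'$ and $I$ before planting. This fixes the design. It also determines whether the conclusion of Lemma 5 holds, and we assume that it does. All bounds below are uniform over such outcomes.

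**Step 1: The minimax regret is small.** By locality, every $b$ with $\|b\|_L\le B$ has $\tau\le C\sqrt K$ in Lemma 4(a). Consider the rule that computes
$$\hat t=\sum_{i\in S}\big(y_{(i,+)}-y_{(i,-)}\big)$$
and minimizes $\mu'(P)+\frac\Lambda2n_P\hat t$. The rule may use $\mathcal K$, because $R^\star(\mathcal D)$ is an infimum over all rules for this fixed design. It amounts to adding $\frac\Lambda2\hat t$ to one edge of each road (see A.3.1) indexed by a pair of clique vertices.

By Lemmas 4(a) and 5, its error in the cost difference of any two routes is at most
$$\tfrac\Lambda2\,n\,\big|\hat t-\langle\mathbf 1_S,\theta\rangle\big|+3\Lambda q\sqrt N\,\tau+\Lambda\tau .$$
This quantity also bounds its regret, for every $\mu'$. The error of $\hat t$ is centered Gaussian with variance $2|S|\le4K$, and $n=q^2\le q\sqrt N$. Therefore
$$R^\star(\mathcal D)\le C\Lambda q\sqrt{KN}.\tag{6}$$

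**Step 2: A bias under which good routes reveal $S$.** Let $b^\circ$ be the vector given by Lemma 4(b) for $\theta=-\beta\mathbf 1_S$. Since $\|\theta\|\le\sqrt{2K}$, we have $\|b^\circ\|_L\le2\gamma_2\sqrt K/N^3\le B$. With $\mu'\equiv1$, all true costs are positive and all routes have the same simulated cost.

Every block meets the clique, so some route $P_0$ chooses only pairs of clique vertices. It has $z_{P_0,i}=n$ for all $i\in S$. By Lemma 4(a), the regret of any route $P$ is at least
$$b^\circ(P)-b^\circ(P_0)\ge\frac{\Lambda\beta}2\sum_{i\in S}(n-z_{P,i})-C\Lambda\sqrt K .$$

Suppose for now that $\mathcal A$ receives data drawn exactly under $b^\circ$. Since $k\le N$, its expected regret is at most $\rho(N)R^\star(\mathcal D)$. Each term $n-z_{\widehat P,i}$ is nonnegative, and it exceeds $n/2$ when $i\notin\widehat S$. Using (6) and then (1),
$$\frac{\mathbb E|S\setminus\widehat S|}{K}\le\frac{C\rho(N)\,q\sqrt{KN}}{\beta\,nK}\le\frac{C\rho(N)\sqrt N\ln^3N}{K^{3/2}}=o(1).$$

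Outside $S$ we have $z_{\widehat P}=r_{\widehat P}$. Lemma 5 and $K\ge N^{0.4}$ give
$$|\widehat S\setminus S|\le\frac{9q^2N}{(n/2)^2}=\frac{36N}{q^2}=o(K).$$
By Markov's inequality, with probability $1-o(1)$,
$$|\widehat S\,\triangle\,S|\le|S|/100 .\tag{7}$$

**Step 3: The generated data have almost the right law.** Under $b^\circ$ the observations are independent. The observation $y_{(i,+)}$ has density $f_1$ for $i\in S$, and all others have density $f_0$.

Let $\zeta$ be the first vertex of $Z\cap\mathcal K$. Given our conditioning, $a_{\zeta,i}=1$ for $i\in S$, and the other entries of $a_\zeta$ are independent uniform signs. Algorithm 1 therefore generates independent coordinates, and all are exact except $y_{(i,+)}$ for $i\notin S$.

Put $\eta=\int(f_1-2f_0)_+$. Then
$$\eta\le\Pr_{f_1}(f_1>2f_0)=\Phi\Big(\frac\beta2-\frac{\ln2}\beta\Big)=N^{-\omega(1)} .$$
The density used when $a_{\zeta,i}=-1$ is $f_-=(2f_0-f_1)_+/(1+\eta)$. Its $L^1$ distance from $2f_0-f_1$ is $2\eta$. For $i\notin S$, the generated density $\frac12(f_1+f_-)$ is thus within $\eta$ of $f_0$ in $L^1$. The whole sample is within total variation $N\eta=o(1)$ of its target, so (7) holds with probability $1-o(1)$ for this $\zeta$.

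To sample $f_-$, draw from $f_0$ and accept with probability $(1-f_1/(2f_0))_+$. Each trial succeeds with probability at least $1/2$. Stopping after $N$ trials per coordinate and working to polynomial precision changes the law of the digits read by $\mathcal A$ by a further $o(1)$.

**Step 4: Decoding.** We now drop the conditioning. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every vertex outside $\mathcal K$ has at most $0.6|S|$ neighbors in $S$. Under (7), such a vertex has at most $0.61|S|<\frac34|\widehat S|$ neighbors in $\widehat S$. A vertex of $\mathcal K$ has at least $0.99|S|-1\ge\frac34|\widehat S|$ neighbors in $\widehat S$.

Algorithm 1 therefore returns $\mathcal K$ at this $\zeta$, unless it has already returned a clique of the same size. It makes at most $N$ calls to $\mathcal A$ on inputs of polynomial size. ∎

#### A.3.1 Proof of Lemma 4

**Roads.** Each list entry $z$ gets a *road*. This is a directed path made of $N$ *segments* of $\Lambda$ edges each, with a *buffer* of $N^9$ edges before, between and after the segments. Segment $i$ has *class* $(i,z_i)$.

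**Stages.** For each list, take directed chains $s_1\to\dots\to s_p$ and $t_1\to\dots\to t_p$, and run its $j$th road from $s_j$ to $t_j$. Every path from $s_1$ to $t_p$ uses one road and $p-1$ chain edges. Join the $n$ stages in series by single edges. The source is the first $s_1$, and the sink is the last $t_p$. Call the result the *backbone*. It is connected and has at most $2N^{23}$ edges.

**Sensors.** For each of the $2N$ classes, add a complete binary tree of depth $h=\lceil\log_2(N^2\Lambda)\rceil$, directed toward its root. Its leaves are the tail vertices of all segment edges in the class, padded with new vertices. One further edge leaves the root, and this edge is the sensor of the class. For each $i$, add a directed *link* of $N^6-1$ edges from the head of sensor $(i,+)$ to the head of sensor $(i,-)$.

The network is connected and acyclic, has maximum degree three, and has $O(N^{23})$ edges. A directed path that leaves the backbone cannot return, so the routes are as claimed.

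**Part (a).** If a sequence of $d$ distinct 1-hop adjacencies joins edges $e$ and $e'$, then Cauchy–Schwarz gives
$$(b_e-b_{e'})^2\le d\sum(\text{differences along the sequence})^2\le d\,\|b\|_{L_1}^2 .\tag{8}$$
Sensors $(i,+)$ and $(i,-)$ are joined by $N^6$ adjacencies along their link. These sequences are disjoint for different $i$. Summing the first inequality of (8) gives $\|\theta\|\le\tau$.

Each segment edge is within $h+1$ adjacencies of its sensor, and a route has at most $N^2\Lambda$ segment edges. Replacing the bias on each of them by that of its sensor changes $b(P)$ by at most
$$N^2\Lambda\sqrt{h+1}\;\tau/N^3=o(\Lambda)\,\tau .$$
Route $P$ has $(n\pm z_{P,i})/2$ segments of class $(i,\pm)$. After the replacement, its segment edges contribute
$$\frac{\Lambda n}2\sum_i\big(b_{(i,+)}+b_{(i,-)}\big)+\frac\Lambda2\langle z_P,\theta\rangle .$$
The first term does not depend on $P$.

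All routes have the same number of remaining edges, at most $2N^{11}$. Pair those of $P$ with those of $Q$. Each pair is joined by at most $2N^{23}$ adjacencies in the backbone. By (8), these edges contribute at most
$$2N^{11}\sqrt{2N^{23}}\;\tau/N^3=o(\Lambda)\,\tau$$
to $|b(P)-b(Q)|$. This proves (a).

**Part (b).** Set $b=\theta_i$ on the segments, tree and sensor of class $(i,+)$. Set $b=0$ on those of class $(i,-)$, on the chains, and on the edges joining stages. Interpolate linearly between the two sensors along each link. On each buffer, let the first and last edges copy the values of their neighbors outside the buffer, and interpolate linearly between them.

Then $\|b\|_\infty\le\|\theta\|_\infty$, and only links and buffers contribute to $\|b\|_{L_1}^2$. The links contribute $\|\theta\|^2/N^6$. The buffers of one road contribute at most $4\|\theta\|^2/(N^9-1)$, and there are at most $N^2$ roads. The total is at most $2\|\theta\|^2/N^6$. ∎

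#### A.3.2 Proof of Lemma 5

**Step 1: Position of the clique.** The size of $S$ is hypergeometric with mean $K$ and variance at most $K$. A given block misses $\mathcal K$ with probability at most
$$(1-K/N)^{\lfloor N/q\rfloor}\le e^{-(\ln^2N)/2},$$
and the same bound holds for $Z$. Chebyshev's inequality and a union bound give the claims about $\mathcal K$. Fix such a $\mathcal K$.

Let $a^0_u$ be the sign vectors before planting. Their entries are independent and uniform. The vector $a_u$ differs from $a_u^0$ only when $u\in\mathcal K$, and then only in that its entries on $S$ are set to one.

**Step 2: Sums of products.** We use the restricted isometry theorem for bounded orthonormal systems (Rudelson and Vershynin, 2008), in the form of Foucart and Rauhut (2013, Theorem 12.31) with distortion $1/2$:

> Let $\phi_1,\dots,\phi_d$ be orthonormal on a probability space and bounded in absolute value by one. Let $\Psi$ be the $N\times d$ matrix of their values at $N$ independent points. There is an absolute constant $C_0$ such that, if $N\ge C_0\,n\ln^4d$, then with probability at least $1-d^{-\ln^3d}$, every $x$ with at most $n$ nonzero entries satisfies $\|\Psi x\|^2\le\frac32N\|x\|^2$.

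Apply this to the $d=N^2$ functions $\sigma\mapsto\sigma_u\sigma_v$, $(u,v)\in U\times U'$, on the uniform cube $\{\pm1\}^{U\cup U'}$. The sample points are $(a^0_{u,i})_u$ for $i\in I$. The condition holds because $n\le K^2/\ln^4N=o(N/\ln^4N)$. With probability $1-o(1)$,
$$\Big\|\sum_{(u,v)\in F}a_u^0\circ a_v^0\Big\|\le q\sqrt{2N}\qquad\text{for all }F\subseteq U\times U'\text{ with }|F|\le n .\tag{9}$$

**Step 3: Sums of single rows on $S$.** A sum $Y$ of at most $q$ independent signs satisfies $\mathbb Ee^{Y^2/(4q)}\le\sqrt2$. For a fixed $J\subseteq U\cup U'$ with $|J|\le q$, Markov's inequality shows that
$$\Big\|\sum_{u\in J}a_u^0\big|_S\Big\|^2\le8qK\tag{10}$$
fails with probability at most $2^{|S|/2}e^{-2K}\le e^{-K}$. There are at most $(2N+1)^q=e^{o(K)}$ such sets. Thus (10) holds for all of them with probability $1-o(1)$.

**Step 4: Decomposition of a route.** A route $P$ chooses $n$ distinct pairs. Planting changes nothing outside $S$, so by (9) the part of $z_P$ outside $S$ has norm at most $q\sqrt{2N}$. On $S$, sort the pairs $(u,v)$ into four groups.

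- **Both in $\mathcal K$.** These contribute $n_P\mathbf 1_S$.
- **Neither in $\mathcal K$.** These contribute a vector of norm at most $q\sqrt{2N}$, by (9).
- **Only $u$ in $\mathcal K$.** Each pair contributes $a_v^0|_S$. For fixed $j$, the vertices $v$ chosen in lists $(j,1),\dots,(j,q)$ are distinct. The contribution is therefore a sum of $q$ vectors that satisfy (10), and has norm at most $q\sqrt{8qK}$.
- **Only $v$ in $\mathcal K$.** The same bound holds by symmetry.

Since $qK=o(N)$, for large $N$ we obtain
$$\|z_P-n_P\mathbf 1_S\|\le2q\sqrt{2N}+2q\sqrt{8qK}\le3q\sqrt N .\qquad∎$$
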